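# The Limit Law of Hadamard Polarization for Signals in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apply the iterated Hadamard transform to i.i.d. copies of a signal plus Gaussian noise. Each output, given the previous ones, is asymptotically Gaussian with a variance $V_\infty$ that depends on the polarization path. We ask how $V_\infty$ is distributed, assuming that the input is non-Gaussian and has all moments. We prove that its law is absolutely continuous if the signal is sub-Gaussian, or if the input satisfies a condition on its exponential tilts. The density is then essentially unbounded on every open interval that meets the support. As a function of the relative row index $t\in(0,1)$, $V_\infty$ is locally the sum of a nonincreasing absolutely continuous function and a series of jumps at dyadic rationals. Consequently, for almost every entropy threshold, the rows kept in Hadamard compression form a bounded number of consecutive blocks at all code lengths. For a residual set of thresholds in the support, this number tends to infinity.

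## 1. Introduction

### 1.1. Entropic Conditional Central Limit Theorem

Barron (1986) [3] proved the central limit theorem in relative entropy. Johnson and Barron (2004) [10] obtained rates in Fisher information by projecting score functions. Ma, Yao, Yuan and Zhang [11] extended the entropic method to conditional distributions and applied it to the Hadamard transform. For sums with side information, Ye *et al.* (2026) [19] found a necessary and sufficient entropy condition, and Ye and Yao (2026) [18] treated Fisher information under log-concavity. These results identify the limiting shape of a conditional distribution. Our concern is the variance of the limit.

### 1.2. Limit Laws in Polarization

In binary polarization, Arıkan (2009) [1] showed that the limit of the entropy martingale takes only the values 0 and 1. Geiger (2015) [5] showed that the corresponding sets of indices are fractal. For an erasure channel, both are dense in $[0,1]$.

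Over the reals, Haghighatshoar *et al.* (2012) [9] showed that a vanishing fraction of Hadamard rows preserves the entropy of a discrete source. Haghighatshoar and Abbe (2013) [8] showed that the information dimension polarizes. Arıkan (2021) [2] considered butterfly transforms over general fields, and Sriramu *et al.* (2026) [14] proved that the limit on the circle is a point mass. We find different behaviour for smooth real inputs.

### 1.3. Hadamard Compression

Let $N=2^n$, let $B_N$ be the bit-reversal matrix, and put
$$
(\eta_1,\dots,\eta_N)^T=B_NH^{\otimes n}(\xi_1,\dots,\xi_N)^T,\qquad H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},
$$
where the $\xi_i$ are independent copies of $\xi$. Our standing assumption is the following.

**(A)** $\xi=\xi_0+G_a$, where $G_a\sim\mathcal N(0,a)$ is independent of $\xi_0$ and $a>0$. All moments of $\xi_0$ are finite, and $\xi$ is not Gaussian.

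A word $w\in\{0,1\}^n$ labels the row $k=1+\sum_i w_i2^{n-i}$. Let $h(w)$, $V(w)$ and $J(w)$ be the expected entropy, variance and Fisher information of $\eta_k$ given $\eta_1,\dots,\eta_{k-1}$. Hadamard compression [12] keeps the rows for which $h(w)$ exceeds a threshold.

Give $\Omega=\{0,1\}^\infty$ the uniform measure $\mathbb P_\Omega$, and write $\omega|n$ for the first $n$ digits of $\omega$. Under a fourth moment condition, [11] shows that $V(\omega|n)$ and $1/J(\omega|n)$ have a common limit
$$V_\infty(\omega)\in[1/J(\xi),\operatorname{Var}\xi],$$
and that $h(\omega|n)\to\frac12\log(2\pi eV_\infty)$ almost surely. Let $\mu$ be the law of $V_\infty$. The same paper bounds its distribution function by Chebyshev's inequality.

We ask what kind of measure $\mu$ is. To our knowledge, it was not known even whether $\mu$ has atoms.

## 2. Paper Structure and Main Results

We call $\xi_0$ *sub-Gaussian* if $\mathbb Ee^{c\xi_0^2}<\infty$ for some $c>0$. Let $f$ be the density of $\xi$. Let $\Theta$ be the set of $\theta$ such that $\mathbb E|\xi|^pe^{\theta\xi}<\infty$ for all $p\ge0$, and let $\xi_\theta$ have density proportional to $e^{\theta x}f(x)$. The *tilt condition* is
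$$
\bigcap_{\theta\in\Theta}\,[1/J(\xi_\theta),\operatorname{Var}\xi_\theta]=\emptyset. \tag{T}
$$
Under (A), it holds if $\xi_0$ is bounded on one side, because then $\inf_\theta\operatorname{Var}\xi_\theta=a<1/J(\xi)$. It also holds for a standard Laplace signal, for which $J(\xi_\theta)\le1-\theta^2$.

**Theorem 2.1 (Main Theorem).** *Assume (A).*

1. *If $\xi_0$ is sub-Gaussian, or if (T) holds, then $\mu$ is absolutely continuous.*
2. *The support of $\mu$ is the closure of its interior, and its extreme points are $1/J(\xi)$ and $\operatorname{Var}\xi$. For every $M$, each open interval that meets the support contains an open interval on which $\mu$ dominates $M$ times Lebesgue measure.*
3. *As $\varepsilon\downarrow0$,*
$$
\mathbb P_\Omega\Big(V_\infty\le\frac1{J(\xi)}+\varepsilon\Big)\sim\frac{J(\xi)^3}{\operatorname{Var}\big((\log f)''(\xi)\big)}\,\varepsilon .
$$

We do not know whether part 1 holds under (A) alone, or whether the support is always an interval.

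To state the next result, identify $t\in[0,1)$ with its binary expansion, terminating when possible, and put $F(t)=V_\infty(t)$. Let $t_w$ be the midpoint of the dyadic interval labelled by $w$. Define
$$
I(w)=[1/J(w),V(w)],\qquad \ell(w)=V(w)-\frac1{J(w)},\qquad \Delta(w)=V(w1)-\frac1{J(w0)} .
$$
The interval $I(w0)$ shares the right endpoint of $I(w)$, and $I(w1)$ shares the left one. Thus $\Delta(w)$ is their signed overlap.

**Theorem 2.2 (Variance profile).** *Assume (A).*

1. *The limit $\kappa(\omega)=\lim_n2^n\ell(\omega|n)$ exists locally uniformly on $\Omega\setminus\{0^\infty\}$, and on this set*
$$\liminf_n4^n\Delta(\omega|n)\ge\frac{\kappa(\omega)^2}{4V_\infty(\omega)}.$$
2. *For $0<s<t<1$, with an absolutely convergent series,*
$$
F(t)-F(s)=-\int_s^t\kappa(u)\,du+\sum_{s<t_w\le t}\Delta(w). \tag{2.1}
$$
3. *We have $\kappa(\omega)>0$ in each of the following cases:*
   - *(a) $\omega$ ends in $1^\infty$;*
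   - *(b) (T) holds and $\omega\ne0^\infty$;*
   - *(c) $\xi_0$ is sub-Gaussian and $\omega$ contains arbitrarily long runs of 1's.*

**Corollary 2.3.** *Assume (A). For $x>0$, let $b_n(x)$ be the number of maximal blocks of consecutive rows of length-$n$ words satisfying $h(w)>\frac12\log(2\pi ex)$. Then $\sup_nb_n(x)<\infty$ for Lebesgue-almost every $x$. For $x$ in a residual subset of $\operatorname{supp}\mu$, we have $b_n(x)\to\infty$.*

Section 3 shows that the leading deviation from a fixed Gaussian law is the fluctuation of the conditional variance. Section 4 deduces that each step nearly halves $I(w)$, with an overlap of second order. Section 5 treats the main difficulty, which is to show that $\kappa$ does not vanish. Section 6 derives the remaining properties of $\mu$ and the corollary. Three auxiliary lemmas are proved in the appendices.

When all conditional laws are Gaussian, the two Hadamard steps take arithmetic and harmonic means of independent variances. This recursion describes a hierarchical resistor network. Fluctuations in such networks were studied by Wehr and Woo (2001) [17] and Goldstein (2004) [6]. Our Key Lemma bounds a variance from below by projecting onto single inputs, as in Wehr and Aizenman (1990) [16].

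## 3. Asymptotic Gaussianity along a Path

### 3.1. Sources and Their Recursions

We write $g_a$ for the density of $G_a$, put $g=g_1$, and let $G$ be standard Gaussian. Constants $C$ may change from line to line.

**Definition 3.1.** A *source* is a pair $S=(X,Y)$ with $X=D+G_a$, where $G_a$ is independent of $(D,Y)$ and $D$ has all moments. For independent sources $S,S'$, put $U=(X+X')/\sqrt2$ and $W=(X-X')/\sqrt2$, and define
$$
S*_0S'=(U,(Y,Y')),\qquad S*_1S'=(W,(U,Y,Y')).
$$

Both are again sources. Define $S_{wb}=S_w*_bS_w'$ recursively, where $S_w'$ is an independent copy of $S_w$. Then $S_w$ is built from $2^{|w|}$ copies of $S$, called its *leaves*, and
$$X_w=2^{-|w|/2}\sum_l\pm X^{(l)}.$$
The variable $Y_w$ consists of all the $Y^{(l)}$ and some linear forms in the $X^{(l)}$ that are orthogonal to this one. Starting from $\xi$ with no side information, $S_w$ is $(\eta_k,(\eta_1,\dots,\eta_{k-1}))$, up to an orthogonal change of the conditioning variables.

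Let $f_y=e^{-\psi_y}$ be the density of $X$ given $Y=y$, with variance $v(y)$ and Fisher information $j(y)$. Put $V=\mathbb Ev(Y)$, $J=\mathbb Ej(Y)$ and $I(S)=[1/J,V]$. Set
$$
\bar X=X-\mathbb E[X|Y],\qquad \rho=\psi_Y'(X),\qquad Z=\psi_Y''(X),\qquad T=\psi_Y'''(X).
$$
Differentiating the Gaussian convolution gives the standard identities (cf. [7])
$$
\rho=\frac{\mathbb E[G_a|X,Y]}a,\quad Z=\frac1a-\frac{\operatorname{Var}(G_a|X,Y)}{a^2},\quad T=\frac{\mathbb E[(G_a-a\rho)^3|X,Y]}{a^3}. \tag{3.1}
$$
Hence every moment of $\rho,Z,T$ is bounded in terms of $a$. Integration by parts gives
$$\mathbb E[\rho|Y]=0,\qquad\mathbb E[\rho\bar X|Y]=1,\qquad\mathbb E[Z|Y]=j(Y).$$
In particular, $a\le1/j\le v$.

**Lemma 3.2.** *Let $P=\mathbb E[\,\cdot\,|U,Y,Y']$, and put*
$$
\rho_\pm=\frac{\rho\pm\rho'}{\sqrt2},\quad Z_+=\frac{Z+Z'}2,\quad T_\pm=\frac{T\pm T'}{2\sqrt2},\quad\zeta=\rho_+-P\rho_+ .
$$
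*Then $P\rho=P\rho'$. The triple $(\rho,Z,T)$ of $S*_1S'$ is $(\rho_-,Z_+,T_-)$, and that of $S*_0S'$ is*
$$
\big(P\rho_+,\ \ PZ_+-P\zeta^2,\ \ PT_+-3P[(Z_+-PZ_+)\zeta]+P\zeta^3\big). \tag{3.2}
$$
*Moreover, $V(S*_0S')=(V+V')/2$, $J(S*_1S')=(J+J')/2$, and*
$$
J(S*_0S')\le\frac{2JJ'}{J+J'},\qquad V(S*_1S')\le\frac{2VV'}{V+V'}. \tag{3.3}
$$

*Proof.* Given $(Y,Y')$, the density of $(U,W)$ is $e^{-\Psi}$, where
$$\Psi(u,t)=\psi_Y\big((u+t)/\sqrt2\big)+\psi_{Y'}\big((u-t)/\sqrt2\big).$$
Differentiation in $t$ gives the triple of $S*_1S'$ and $P\rho_-=0$. The identity $\partial_uP\phi=P\partial_u\phi-P[\phi\zeta]$ gives (3.2). The formulas for $V(S*_0S')$ and $J(S*_1S')$ follow from independence.

For every $\lambda$,
$$
P\rho_+=\sqrt2\,P(\lambda\rho+(1-\lambda)\rho'),\qquad W-PW=\sqrt2\,(1-P)(\lambda\bar X-(1-\lambda)\bar X').
$$
Taking $L^2$ norms and optimizing in $\lambda$, as in [15], gives (3.3). ∎

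Given a reference variance $\sigma^2$, define $\delta=\rho-\bar X/\sigma^2$. Then $\zeta=(1-P)(\delta+\delta')/\sqrt2$. The score of a marginal is the conditional expectation of the joint score. Therefore, for any independent leaves,
$$
\delta_w=\big(\mathbb E[\,\cdot\,|X_w,Y_w]-\mathbb E[\,\cdot\,|Y_w]\big)\Big(2^{-|w|/2}\sum_l\pm\delta^{(l)}\Big). \tag{3.4}
$$
Let $\bar f_y$ be the centred version of $f_y$. The Gaussian logarithmic Sobolev inequality and Pinsker's inequality give
$$
\mathbb E\|\bar f_Y-g_{\sigma^2}\|_{L^1}\le\sigma\|\delta\|_2. \tag{3.5}
$$
We also use Rosenthal's inequality [13]: for i.i.d. centred $A_1,\dots,A_M$ and $q\ge2$,
$$
\Big\|M^{-1/2}\sum_l\pm A_l\Big\|_q\le C_q\big(\|A_1\|_2+M^{1/q-1/2}\|A_1\|_q\big). \tag{3.6}
$$
It implies $\sup_w\|\bar X_w\|_q<\infty$.

The next lemma is the qualitative limit theorem of [11], in the form we need. Appendix A gives a short proof.

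**Lemma 3.3.** *For any source, the intervals $I(S_{\omega|n})$ decrease to a point $V_\infty(\omega)$, uniformly in $\omega$. In particular, $V_\infty$ is continuous on $\Omega$.*

The conditional laws need not satisfy a uniform Poincaré inequality. Appendix B proves the following substitute.

**Lemma 3.4.** *Let $p,q\ge2$. If $\phi(x,y)$ is smooth in $x$ and $\mathbb E[\phi(X,Y)|Y]=0$, then*
$$
\|\phi\|_p\le C\|\partial_x\phi\|_p+C\|\delta\|_q^{q/(2p)}\|\phi\|_{2p}.
$$
*The constant depends only on $p$, $q$ and an upper bound for $\sigma$.*

### 3.2. Quantitative Estimates

Fix $\omega\ne0^\infty$ and take $\sigma^2=V_\infty(\omega)$. A subscript $n$ refers to $S_{\omega|n}$. Write $A_n\prec N^{-\beta}$ if $\|A_n\|_p=O(N^{-\beta+\varepsilon})$ for every $p<\infty$ and every $\varepsilon>0$. Estimates along paths are uniform over the paths whose first 1 occurs before any fixed position.

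**Proposition 3.5.** *Put $r_n=\rho_n-\bar X_n/v(Y_n)$. Then*
$$
\delta_n\prec N^{-1/2},\qquad v(Y_n)-V_n\prec N^{-1/2},\qquad Z_n-\frac1{v(Y_n)}\prec N^{-1},\qquad r_n\prec N^{-1}.
$$

*Proof.* **Step 1: the score.** We have
$$
\|\delta_n\|_2^2=(J_n-\sigma^{-2})+\sigma^{-4}(V_n-\sigma^2)\le C\ell_n, \tag{3.7}
$$
and both summands are nonnegative. Fix $q\ge4$, and put $e_n=\|\delta_n\|_q$ and $z_n=\|Z_n-J_n\|_2$. By Lemma 3.3 and interpolation, $e_n\to0$ uniformly.

Lemma 3.2 gives $z_{n+1}\le2^{-1/2}z_n+Ce_n^2$. Lemma 3.4 with exponents $(2,4)$ gives $\|\delta_n\|_2\le Cz_n+Ce_n^2$. By (3.4) and (3.6),
$$e_{n+m}\le C\big(\|\delta_n\|_2+2^{-m(1/2-1/q)}e_n\big)\le Ce_n.$$
Thus, with $C$ independent of $m$,
$$
z_{n+m}\le2^{-m/2}z_n+Ce_n^2,\qquad e_{n+m}\le C\big(z_n+2^{-m(1/2-1/q)}e_n+e_n^2\big).
$$
Let $0<\beta<1/2-1/q$. Choose $m$ so that $C2^{-m(1/2-1/q)}\le2^{-\beta m-1}$. Then choose $\lambda>0$ so that $2^{-m/2}+C\lambda\le2^{-\beta m}$. For large $n$,
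$$z_{n+m}+\lambda e_{n+m}\le2^{-\beta m}(z_n+\lambda e_n).$$
Since $q$ is arbitrary, $\delta_n\prec N^{-1/2}$. The identity $\mathbb E[\delta\bar X|Y]=1-v(Y)/\sigma^2$ gives the second estimate.

**Step 2: higher derivatives.** For i.i.d. centred $A,A'$ and even $p$, the binomial formula gives
$$\|(A\pm A')/\sqrt2\|_p\le\|A\|_p+C_p\|A\|_{p-2},$$
with the last term absent when $p=2$. By induction on $p$, a centred sequence therefore satisfies $A_n\prec N^{-\beta}$ whenever, for all even $p$ and all $\varepsilon>0$,
$$
\|A_{n+1}\|_p\le2^{-\beta}\|(A_n\pm A_n')/\sqrt2\|_p+O(N^{-\beta+\varepsilon}). \tag{3.8}
$$
Since $\zeta\prec N^{-1/2}$, Lemma 3.2 gives (3.8) for $Z_n-J_n$ with $\beta=1/2$.

After a 1-step, the random density $\bar f_Y$ has the same law as its reflection, as one sees by exchanging the two copies. A 0-step preserves this property. Hence $\mathbb ET_n=0$ after the first 1 of $\omega$. Lemma 3.2 now gives (3.8) for $T_n$ with $\beta=1$, so $T_n\prec N^{-1}$.

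**Step 3: integration.** In Lemma 3.4 take $q=8p$, so that $\|\delta_n\|_q^{q/(2p)}=O(N^{-1})$. Apply the lemma first to $Z_n-j(Y_n)$ and then to $\rho_n-j(Y_n)\bar X_n$. Both are $\prec N^{-1}$. Multiplying the latter by $\bar X_n$ and conditioning on $Y_n$ gives $1-j(Y_n)v(Y_n)\prec N^{-1}$. Since $v\ge a$, the last two estimates follow. ∎

## 4. The Variance Profile

**Proposition 4.1.** *Let $w=\omega|n$ contain a 1, and write $V=V(w)$. For every $\varepsilon>0$,*
$$
\ell(w)=V^3\operatorname{Var}Z_n+O(N^{-3/2+\varepsilon}), \tag{4.1}
$$
$$
\ell(wb)=\tfrac12\ell(w)+O(N^{-3/2+\varepsilon}),\qquad b=0,1, \tag{4.2}
$$
$$
\frac{\ell(w)^2}{4V}-O(N^{-5/2+\varepsilon})\le\Delta(w)\le O(N^{-2+\varepsilon}). \tag{4.3}
$$

*Proof.* Write $v=v(Y_n)$, $r=r_n$ and $s^2=\operatorname{Var}v$. Since $\mathbb E[r\bar X|Y]=0$, we have $J(w)=\mathbb E[1/v]+\mathbb Er^2$. Expand $1/v$ about $V$, using $v\ge a$ and Proposition 3.5. This gives
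$$
\ell(w)=\frac{s^2}V+O(N^{-3/2+\varepsilon}),\qquad\operatorname{Var}Z_n=\frac{s^2}{V^4}+O(N^{-3/2+\varepsilon}), \tag{4.4}
$$
and hence (4.1). A 0-step preserves $V$ and halves $s^2$, which proves (4.2) for $b=0$. Since $\ell(w0)+\ell(w1)=\ell(w)+\Delta(w)$, only (4.3) remains.

**Exact formulas.** Put $M_0=(v+v')/2$ and $M_1=2vv'/(v+v')$. As $P\rho=P\rho'$, the score of $U$ is
$$
\frac{P(v\rho+v'\rho')}{\sqrt2M_0}=\frac{\bar X+\bar X'}{\sqrt2M_0}+\frac{P(vr+v'r')}{\sqrt2M_0},
$$
and the two summands are orthogonal.

The variable $\widetilde W=M_1(\bar X/v-\bar X'/v')/\sqrt2$ differs from $W$ by a function of $(U,Y,Y')$. It satisfies $\mathbb E\widetilde W^2=\mathbb EM_1$ and $P\widetilde W=-M_1P(r-r')/\sqrt2$. Therefore
$$
J(w0)=\mathbb E\frac1{M_0}+\frac12\Big\|\frac{P(vr+v'r')}{M_0}\Big\|_2^2,\qquad V(w1)=\mathbb EM_1-\frac12\|M_1P(r-r')\|_2^2 .
$$
Replacing $v$ and $v'$ by $V$ inside the two squared norms costs $O(N^{-5/2+\varepsilon})$. Hence
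$$
\Delta(w)=\Big(\mathbb EM_1-\frac1{\mathbb E[1/M_0]}\Big)+2V^2\,\mathbb E[(Pr)(Pr')]+O(N^{-5/2+\varepsilon}). \tag{4.5}
$$

**The first term.** Put $m=M_0/V-1$ and $d=(v-v')/(2V)$, so that $M_1/V=1+m-d^2/(1+m)$. Expansion to fourth order shows that the first term of (4.5) equals
$$
V\Big(\mathbb E\big[(m^2-d^2)(1-m+m^2)\big]-(\mathbb Em^2)^2\Big)+O(N^{-5/2+\varepsilon}).
$$
Now $m^2-d^2=(v-V)(v'-V)/V^2$. By independence, the first expectation is $s^4/(2V^4)$, while $(\mathbb Em^2)^2=s^4/(4V^4)$. By (4.4), the first term of (4.5) is $\ell(w)^2/(4V)+O(N^{-5/2+\varepsilon})$. Together with $r\prec N^{-1}$, this gives the upper bound in (4.3).

**The second term.** It suffices to prove $\mathbb E[(Pr)(Pr')]\ge-O(N^{-5/2+3\varepsilon})$. Clip $r$ at $\pm N^{-1+\varepsilon}$, and call the result $\hat r$, regarded as a function of $(\bar X,Y)$. Proposition 3.5 and Markov's inequality give $\|r-\hat r\|_2=O(N^{-2})$.

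Let $\mathbb Q$ be the law under which $(Y,Y')$ is unchanged, while $\bar X,\bar X'$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $(Y,Y')$. By (3.5), $\mathbb Q$ is within $O(N^{-1/2+\varepsilon})$ of the true law in total variation. If $|\phi|\le c$, then
$$\|P\phi\|_2^2=\max_{|\chi|\le c}\mathbb E(2\chi\phi-\chi^2),$$
where $\chi$ ranges over functions of $(\bar X+\bar X',Y,Y')$. Apply this to $\phi=\hat r\pm\hat r'$. It follows that $\mathbb E[(P\hat r)(P\hat r')]$ changes by $O(N^{-5/2+3\varepsilon})$ when both $\mathbb E$ and $P$ are computed under $\mathbb Q$.

Under $\mathbb Q$, the two projections are conditionally i.i.d. given $\bar X+\bar X'$. Their product therefore has nonnegative expectation. ∎

**Proof of Theorem 2.2, parts 1 and 2.** By (4.2), the increments of $2^n\ell_n$ are summable, and
$$
2^n\ell_n=\kappa(\omega)+O(N^{-1/2+\varepsilon}). \tag{4.6}
$$
Together with (4.3), this proves part 1. In particular, $\kappa$ is continuous on $\Omega\setminus\{0^\infty\}$.

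Let $0<s<t\le1$ be dyadic. For large $n$, let $w_1<\dots<w_M$ be the words of length $n$ whose dyadic intervals tile $[s,t)$. A 0-step preserves $V$ and a 1-step preserves $J$. Hence $F(s)=V(w_1)$ and $F(t-)=1/J(w_M)$.

Consecutive words have the form $u01^i$ and $u10^i$, and
$$V(u10^i)-\frac1{J(u01^i)}=\Delta(u)=F(t_u)-F(t_u-).$$
Telescoping gives
$$
F(t-)-F(s)=-\sum_{l=1}^M\ell(w_l)+\sum_{s<t_u<t,\ |u|<n}\Delta(u).
$$
The first sum tends to $\int_s^t\kappa$. By (4.3), words of length $i$ contribute $O(2^{-i/2})$ in absolute value to the second. This proves (2.1) for dyadic endpoints. Right-continuity gives the general case. ∎

**Lemma 4.2.** *Under (A), for every word $w$, the variable $Z_w$ is nonconstant, $J(w0)<J(w)$, and*
$$
\kappa(w1^\infty)=\frac{2^{|w|}\operatorname{Var}Z_w}{J(w)^3}>0 .
$$

*Proof.* The variable $Z_w$ is constant exactly when almost all $f_y$ are Gaussian with a common variance. If $Z_{w1}=Z_+$ is constant, so is $Z_w$. If $Z_{w0}$ is constant, Cramér's decomposition theorem shows that almost all $f_y$ are Gaussian. Moreover $v+v'$ is then constant, so $Z_w$ is again constant. Since $\xi$ is not Gaussian, the first assertion follows by induction.

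If $J(w0)=J(w)$, then $\zeta=0$, so $\rho_+$ does not depend on $W$. Differentiating in $W$ gives $Z=Z'$, and $Z_w$ would be constant.

Finally, each 1-step halves $\operatorname{Var}Z$ and preserves $J$. The formula follows from (4.1). ∎

This proves case (a) of Theorem 2.2.

## 5. Key Lemma and Absolute Continuity

### 5.1. Key Lemma and its Proof

The averaged quantities always satisfy $1/J_n\le V_\infty\le V_n$. We show that if $\kappa$ vanishes, these inequalities hold for every individual conditional law, however unlikely.

**Lemma 5.1 (Key Lemma).** *Assume (A), and suppose that $\omega\ne0^\infty$ and $\kappa(\omega)=0$. Then, for every $n$ and every value $y$ of $Y_n$,*
$$
1/j(y)\le V_\infty(\omega)\le v(y).
$$

*Proof.* Rescale so that $V_\infty(\omega)=1$, and use $\sigma=1$ for all sources in this proof. By (3.7), (4.1) and (4.6),
$$
\|\delta_n\|_2^2+\|Z_n-1\|_2^2+|J_n-1|=O(2^{-4n/3}). \tag{5.1}
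$$

Suppose that, for some $n_0$, one of the events $\{v(Y_{n_0})<1\}$ and $\{j(Y_{n_0})<1\}$ has positive probability. Condition $S_{n_0}$ on that event. Let $\widetilde S_m$, $m\ge n_0$, be the descendants of the conditioned source along the rest of $\omega$.

By Lemma 3.3, the intervals $I(\widetilde S_m)$ shrink to a point $b\ne1$. Also, $\widetilde S_m$ is $S_m$ conditioned on an event $\{Y_m\in A_m\}$ of positive probability $p_m$. We will show that one copy of this event has too large an influence on later levels.

**Step 1: one exceptional leaf.** Fix $m$ and put $\widehat S_0=\widetilde S_m$. Obtain $\widehat S_{i+1}$ by applying the operation $*_{\omega_{m+i+1}}$ to $\widehat S_i$ and an independent copy of $S_{m+i}$, in either order. The constants in this step do not depend on $m$ or on these orders.

The norms $\|\hat\delta_0\|_4$ are bounded in $m$. By (3.4),
$$
\|\hat\delta_{i+k}\|_4\le2^{1-k/2}\|\hat\delta_i\|_4+2^{1+k/2}\|\delta_{m+i}\|_4 .
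$$
Fix $k$ large and use Proposition 3.5. Iteration gives $\|\hat\delta_i\|_4\le C2^{-i/3}$. Lemma 3.2 and (5.1) then give
$$
\|\widehat Z_{i+1}-1\|_2\le\tfrac12\|\widehat Z_i-1\|_2+C2^{-2i/3}.
$$
Thus $\|\widehat Z_i-1\|_2\le C2^{-2i/3}$. By Lemma 3.4 with exponents $(2,4)$, also $\|\hat\delta_i\|_2\le C2^{-2i/3}$.

Take expectations in the recursion for $Z$. Since $\mathbb E\zeta^2\le\|\hat\delta_i\|_2^2+\|\delta_{m+i}\|_2^2$, we obtain
$$\widehat J_{i+1}-1=\tfrac12(\widehat J_i-1)+O(2^{-4i/3}).$$
Consequently,
$$
|2^i(\widehat J_i-1)-2^k(\widehat J_k-1)|\le C2^{-k/3}\qquad(i\ge k\ge0). \tag{5.2}
$$

**Step 2: its influence persists.** Put $\beta_0=b$. Let $\beta_{k+1}$ be the arithmetic mean of $\beta_k$ and 1 if $\omega_{m+k+1}=0$, and their harmonic mean otherwise. The intervals $I(S_m)$ and $I(\widetilde S_m)$ shrink to $1$ and $b$. Lemma 3.2, including (3.3), therefore shows that
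$$\widehat J_k-1/\beta_k\to0\qquad(m\to\infty)$$
for each fixed $k$.

Each step multiplies $\beta_k-1$ by $1/2$ or by $1/(1+\beta_k)$. Hence $\beta_k\to1$ geometrically, uniformly in the digits. Twice the multiplier is bounded away from zero and equals $1+O(|\beta_k-1|)$. It follows that $2^k|1/\beta_k-1|\ge c_0>0$, where $c_0$ depends only on $b$.

In (5.2), choose first $k$ and then $m$ large. Using (5.1) once more, we find that for all large $i$ and all choices of orders,
$$
|\widehat J_i-J_{m+i}|\ge c_02^{-i-2}. \tag{5.3}
$$

**Step 3: summing the influences.** The source $S_{m+i}$ is built from $2^i$ independent copies of $S_m$. Let $\chi_l$ be the indicator of $\{Y_m\in A_m\}$ in the $l$th copy. Conditioning on $\chi_l=1$ produces a source $\widehat S_i$. This conditioning does not change the conditional densities, because $\chi_l$ is a function of $Y_{m+i}$. Hence
$$\operatorname{Cov}(Z_{m+i},\chi_l)=p_m(\widehat J_i-J_{m+i}).$$
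The $\chi_l$ are independent and have variance at most $p_m$. Bessel's inequality and (5.3) give
$$\operatorname{Var}Z_{m+i}\ge p_mc_0^2\,2^{-i-4}.$$
As $i\to\infty$, this contradicts (5.1).

We have shown that $v\ge1$ and $j\ge1$ almost surely. If $Y_n$ is nontrivial, the joint density of $(X_n,Y_n)$ is a Gaussian convolution. It is therefore positive, and $v$ is continuous. By (3.1) and Fatou's lemma,
$$j(y)=\frac1a-\int\Big(\frac1a-\psi_y''\Big)f_y$$
is upper semicontinuous. Both inequalities thus hold for every $y$. ∎

### 5.2. Proof of Absolute Continuity

Near the Gaussian law, a sufficiently long run of 1's violates the conclusion of the Key Lemma. The required length does not depend on how small the deviation from Gaussianity is. This is the content of the next lemma, proved in Appendix C.

**Lemma 5.2.** *Given $a>0$ and $K\ge1$, there is a power of two $R\ge2$ with the following property. Let $f_m=\nu_m*g_a$, where the $\nu_m$ are probability measures. Suppose that $f_m(x)\le Ke^{-x^2/K}$, that $f_m\to g$ in $L^1$, and that no $f_m$ is a translate of $g$. Then, for every large $m$, there is $x\in\mathbb R$ such that the density proportional to*
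$$
t\mapsto\big[f_m(x+t/\sqrt R)\,f_m(x-t/\sqrt R)\big]^{R/2} \tag{5.4}
$$
*has variance less than 1 or Fisher information less than 1.*

**Proof of Theorem 2.2, cases (b) and (c).** Suppose that $\kappa(\omega)=0$.

(b) Choose a prefix $w$ of $\omega$ that contains a 1. Then $\sum_i\xi_i=\sqrt N\eta_1$ is a function of $Y_w$. Replacing $\xi$ by $\xi_\theta$ therefore changes the law of $Y_w$, but not the densities $f_y$. The tilted input is again a source. Averaging the Key Lemma under the tilted law gives
$$V_\infty(\omega)\in I(S_w^\theta)\subset[1/J(\xi_\theta),\operatorname{Var}\xi_\theta]\qquad(\theta\in\Theta),$$
contrary to (T).

(c) Rescale so that $V_\infty(\omega)=1$. Normalized sums of i.i.d. centred sub-Gaussian variables, with arbitrary signs, are uniformly sub-Gaussian. By Jensen's inequality, $\mathbb Ee^{\bar X_n^2/K_0}\le2$ for some $K_0$ and all $n$.

With probability at least $1/2$, we therefore have $\mathbb E[e^{\bar X_n^2/K_0}|Y_n]\le4$. The same conditional bound then holds for $D-\mathbb E[D|Y_n]$. Convolving with $g_a$ gives $\bar f_{Y_n}(x)\le Ke^{-x^2/K}$, with $K$ independent of $n$.

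By (3.5), $\bar f_{Y_n}\to g$ in $L^1$ in probability. Moreover, $Z_n$ is a real-analytic function of $(X_n,Y_n)$, and it is nonconstant by Lemma 4.2. Hence $\mathbb P(\bar f_{Y_n}=g)=0$.

Choose times $n_m\to\infty$, each followed in $\omega$ by $\log_2R$ ones. We can then choose values $y_m$ of $Y_{n_m}$ such that $f_m=\bar f_{y_m}$ satisfies the hypotheses of Lemma 5.2.

After the run, the output is a normalized signed sum of $R$ copies of $X_{n_m}$, with equally many plus and minus signs. The entire component orthogonal to the sign vector is observed. Give every copy the side information $y_m$, and take this component to be a constant vector. The resulting conditional densities are exactly those in (5.4). Lemma 5.2 now contradicts the Key Lemma. ∎

**Proof of Theorem 2.1, part 1.** Almost every path contains arbitrarily long runs of 1's. Under either hypothesis, therefore, $\kappa>0$ almost everywhere. The jump part of (2.1) has derivative zero almost everywhere, so $F'=-\kappa\ne0$ almost everywhere.

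The set where $F'$ exists and is nonzero is a countable union of sets on each of which $|F(s)-F(t)|\ge c|s-t|$ for some $c>0$. On each such set, the inverse of $F$ is Lipschitz. Hence the preimage under $F$ of a Lebesgue null set is null. ∎

## 6. Shape of the Limit Law and Hadamard Compression

### 6.1. Overlaps and the Lower Edge

**Proof of Theorem 2.1, part 2.** By continuity, $\operatorname{supp}\mu=V_\infty(\Omega)$. The paths $1^\infty$ and $0^\infty$ give its extreme points.

Call $w$ *regular* if there is $c_1$ such that $\Delta(u)>0$ and $\ell(u)\le c_12^{-|u|}$ for every extension $u$ of $w$, including $w$ itself. By (4.3) and (4.6), all long prefixes of a path with $\kappa>0$ are regular. By Lemma 4.2, every word has a regular extension. Thus every open interval that meets the support contains $I(w)$ for some regular $w$.

Let $u$ extend this $w$. Since $\Delta(u)>0$, we have $I(u)=I(u0)\cup I(u1)$. The intervals of the length-$n$ extensions of $u$ therefore cover $I(u)$. At least $2^n|B|/c_1$ of them meet any given closed interval $B\subset I(u)$. Letting $n\to\infty$ gives
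$$
\mathbb P_\Omega(\omega\text{ extends }u,\ V_\infty\in B)\ge|B|/c_1. \tag{6.1}
$$
In particular, the nondegenerate interval $I(w)$ lies in the support. The support is therefore the closure of its interior.

We claim that, for every $M$, there are extensions $u_1,\dots,u_M$ of $w$ with disjoint cylinders whose intervals $I(u_i)$ have a common interior point. This is clear for $M=1$. Given such words and a common interior point $x$, choose an extension $u$ of $u_M$ with $x\in I(u)$. Take it so long that $I(u)$ lies in the interior of every $I(u_i)$. Replace $u_M$ by $u0$ and $u1$. Their intervals overlap in an interval of length $\Delta(u)>0$, which proves the claim for $M+1$.

By (6.1), $\mu$ dominates $M/c_1$ times Lebesgue measure on the common interval. Since $M$ is arbitrary, the proof is complete. ∎

**Proof of Theorem 2.1, part 3.** If $\omega$ begins with $1^i0$, then Lemma 4.2 gives
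$$V_\infty(\omega)\ge1/J(1^i0)>1/J(\xi).$$
By compactness, the sets $\{V_\infty\le1/J(\xi)+\varepsilon\}$ shrink to the single path $1^\infty$.

By (4.3), the jumps in $(t,1)$ have total absolute size $o(1-t)$ as $t\uparrow1$. Hence (2.1) gives
$$F(t)-1/J(\xi)\sim\kappa(1^\infty)(1-t).$$
The value of $\kappa(1^\infty)$ is given by Lemma 4.2. ∎

### 6.2. The Retained Rows

**Proof of Corollary 2.3.** Stam's inequality [15], the maximum entropy property and Jensen's inequality give
$$\tfrac12\log\big(2\pi e/J(w)\big)\le h(w)\le\tfrac12\log\big(2\pi eV(w)\big).$$
The chain rule gives $h(w0)+h(w1)=2h(w)$. By Lemma 3.3, $h(w)$ is therefore the average of $\frac12\log(2\pi eF)$ over the dyadic interval of $w$.

If $x\ge\operatorname{Var}\xi$, no row is kept. If $x<\operatorname{Var}\xi$, then $F>x$ near 0. By the proof of (2.1), $F$ has bounded variation on $[s,1)$ for every $s>0$. The coarea formula [4] states that the integral over $x$ of the perimeter of $\{F>x\}$ in $(s,1)$ equals the total variation there. Hence, for almost every $x$, the set $\{F>x\}$ agrees up to a null set with a finite union of intervals.

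Consider a dyadic interval containing none of their endpoints. Up to a null set, it lies either in $\{F>x\}$ or in its complement, and its row is kept or discarded accordingly. The number of other rows is bounded in $n$, so $b_n(x)$ is bounded.

For the second assertion, let $O_M$ be the set of points interior to $M$ intervals $I(u_i)$ whose words have disjoint cylinders. It is open, and by Section 6.1 its intersection with the support is dense in the support. Let $x\in O_M$. Then
$$V_\infty(u_i0^\infty)=V(u_i)>x>1/J(u_i)=V_\infty(u_i1^\infty).$$
For large $n$, the first row extending each $u_i$ is kept and the last is discarded. Thus $b_n(x)\ge M$. It follows that $b_n(x)\to\infty$ on $\bigcap_MO_M$, which is residual in the support. ∎

## Appendix A. Proof of Lemma 3.3

The intervals are nested by Lemma 3.2. Along any path, $J_n$ therefore decreases to a limit $J_\infty>0$. At 0-steps, $\mathbb E\zeta^2=J_n-J_{n+1}\to0$. Since $\zeta$ has bounded moments, also $\|\zeta\|_4\to0$. By Lemma 3.2,
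$$\|Z_{n+1}-J_{n+1}\|_2\le2^{-1/2}\|Z_n-J_n\|_2+o(1).$$
Thus $Z_n\to J_\infty$ in $L^2$.

The centred laws $\nu$ with fourth moment at most $M$ form a weakly compact set. On this set, the variance of $e^{-\psi}=\nu*g_a$ is continuous. The functional $\int(\psi''-J_\infty)^2e^{-\psi}$ is lower semicontinuous by Fatou's lemma, and it vanishes only when $e^{-\psi}=g_{1/J_\infty}$.

The density $\bar f_{Y_n}$ comes from this compact set with probability $1-O(1/M)$, uniformly in $n$. Hence $v(Y_n)\to1/J_\infty$ in probability. The fourth moment bound on $\bar X_n$ gives convergence in mean, so $\ell_n\to0$.

Finally, the $\ell_n$ form a decreasing sequence of continuous functions on the compact space $\Omega$. Dini's theorem gives uniform convergence. ∎

## Appendix B. Proof of Lemma 3.4

Rescale so that $\sigma=1$. Fix $y$, let $f=\bar f_y$, and put $\epsilon=\|\delta\|_{L^q(f)}$. It suffices to prove
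$$
\|\phi\|_{L^p(f)}^p\le C\|\phi'\|_{L^p(f)}^p+C\epsilon^{q/2}\|\phi\|_{L^{2p}(f)}^p. \tag{B.1}
$$
Averaging over $y$ and applying the Cauchy–Schwarz inequality then gives the lemma.

We use the Gaussian Poincaré inequality in $L^p$,
$$\Big\|\phi-\int\phi g\Big\|_{L^p(g)}\le C_p\|\phi'\|_{L^p(g)}.$$
It also holds for $g$ conditioned on $[-L,L]$, since that law is a 1-Lipschitz image of $g$. It proves (B.1) when $\epsilon=0$. As (B.1) is trivial when $\epsilon$ is bounded below, we may assume that $\epsilon$ is small and positive.

The function $k=(f/g)^{1/q}$ satisfies $\|k\|_{L^q(g)}=1$ and $\|k'\|_{L^q(g)}=\epsilon/q$. Hence $\|k-1\|_{L^q(g)}\le C\epsilon$. On a unit interval, $\sup|k-1|\le\int(|k-1|+|k'|)$. Therefore
$$\sup_{|x|\le L}|k-1|\le C_1\epsilon\, e^{L^2/(2q)}\qquad(L\ge1).$$
Choose $L$ so that the right side equals $1/2$. Then $2^{-q}\le f/g\le2^q$ on $[-L,L]$, and
$$
\int_{|x|>L}f\le2^q\Big(\int_{|x|>L}g+\|k-1\|_{L^q(g)}^q\Big)\le C\epsilon^q .
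$$

Let $c$ be the mean of $\phi$ under the conditioned Gaussian law, so that $|c|\le C\|\phi\|_{L^{2p}(f)}$. Estimate $\int|\phi-c|^pf$ by the Poincaré inequality on $[-L,L]$, and by the Cauchy–Schwarz inequality outside. This yields the right side of (B.1). Since $\int\phi f=0$, we have $\|\phi\|_{L^p(f)}\le2\|\phi-c\|_{L^p(f)}$, and (B.1) follows. ∎

## Appendix C. Proof of Lemma 5.2

We omit the index $m$, which is taken large. The density $f$ extends to an entire function with $|f(z)|\le(2\pi a)^{-1/2}e^{|z|^2/(2a)}$. By Montel's theorem, $f\to g$ locally uniformly on $\mathbb C$. Put
$$
\beta=f'(0)/f(0),\qquad u(z)=e^{z^2/2-\beta z}f(z)/f(0)-1 .
$$
Then $\beta\to0$, $u(0)=u'(0)=0$, $u\not\equiv0$, and $u\to0$ locally uniformly. Also $|u(z)|\le e^{K_1|z|^2}$ for $|z|\ge1$, where $K_1=K_1(a)$.

Set $L=2\sqrt K$. Let $B$ be a large constant depending only on $a$ and $K$, and let $R\ge B^2$ be a power of two. Define $\tau>0$ by
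$$
\max_{|z|\le\tau}|u(z)|=e^{-B\tau^2}=:\epsilon .
$$
Then $\tau\to\infty$ and $\epsilon\to0$. Write $\|\cdot\|$ for the maximum modulus on $|z|\le\tau$. Implied constants may depend on $a,K,R$.

**Step 1: polynomial approximation.** Let $p$ be the Taylor polynomial of $u$ of degree $d=\lceil20B\tau^2/\log B\rceil$. For large $B$, Cauchy's estimates on the circle of radius $B^{1/4}\tau$ give
$$
|u(z)-p(z)|\le2e^{K_1\sqrt B\tau^2}B^{-d/8}\le\epsilon^2\qquad(|z|\le(L+2)\tau). \tag{C.1}
$$
Enlarging $B$, we may also assume
$$d\le B\tau^2,\qquad(L+3)^d\le\epsilon^{-0.1},\qquad e^{\tau^2}\le\epsilon^{-0.1}.$$
Every polynomial $Q$ of degree at most $d$ satisfies Bernstein's growth inequalities
$$
|Q(z)|\le\|Q\|\max(1,|z|/\tau)^d,\qquad\|Q\|\le3^d\max_{[-\tau,\tau]}|Q| . \tag{C.2}
$$
By (C.1), (C.2) and Cauchy's estimates, on $|z|\le(L+1)\tau$ the functions $u,u',u'',p''$ are $O(\epsilon^{0.9})$, and $u''-p''=O(\epsilon^2)$. We also have
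$$
\mathbb E\Big(1+\frac{|G|}{\tau\sqrt R}\Big)^{2d}\le2e^{2d^2/(R\tau^2)}\le2e^{2\tau^2}. \tag{C.3}
$$

**Step 2: linearization.** Suppose that every density (5.4) has variance and Fisher information at least 1. Fix $x\in[-\tau,\tau]$, and put $s=t/\sqrt R$. The density (5.4) is even and proportional to $g(t)\Phi(t)$, where
$$\Phi(t)=\big[(1+u(x+s))(1+u(x-s))\big]^{R/2}.$$
Let $\delta=-\Phi'/\Phi$, and let $\langle\cdot\rangle$ denote expectation under this density. Integration by parts shows that its variance is $1-\langle t\delta\rangle$. Its Fisher information is $1+\langle\delta'\rangle=1+\langle t\delta\rangle+\langle\delta^2\rangle$. Our supposition therefore gives
$$
0\le\langle\delta'\rangle\le\langle\delta^2\rangle. \tag{C.4}
$$

For $|s|\le L\tau$, Step 1 gives $\Phi=1+O(\epsilon^{0.9})$, $\delta=O(\epsilon^{0.9})$, and
$$\delta'=-\tfrac12\big[p''(x+s)+p''(x-s)\big]+O(\epsilon^{1.8}).$$
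For $|s|>L\tau$, the sub-Gaussian bound gives
$$
e^{-t^2/2}\Phi(t)=\Big[\frac{e^{x^2-2\beta x}f(x+s)f(x-s)}{f(0)^2}\Big]^{R/2}\le\big[e^{2\tau^2-2s^2/K}\big]^{R/2}\le e^{-t^2/(2K)}.
$$
In this region, also $\delta^2+|\delta'|=O(1+t^2)$. This follows from (3.1) and the bound
$$\mathbb E[G_a^2\,|\,D+G_a=y]\le\mathbb E(y-D)^2,\qquad D\sim\nu,$$
which holds because the posterior weight decreases in $(y-D)^2$.

Since $R\ge B^2$, the region $|s|>L\tau$ contributes $O(\epsilon^2)$ to the normalizing constant and to both expectations in (C.4). By (C.2), (C.3) and the Cauchy–Schwarz inequality, it also contributes $O(\epsilon^2)$ to
$$Q(x):=\mathbb E\,p''(x+G/\sqrt R).$$
Hence $\langle\delta'\rangle=-Q(x)+O(\epsilon^{1.8})$ and $\langle\delta^2\rangle=O(\epsilon^{1.8})$. By (C.4), $Q=O(\epsilon^{1.8})$ uniformly on $[-\tau,\tau]$.

**Step 3: inverting the smoothing.** The function $Q$ is a polynomial of degree at most $d$, so (C.2) gives $\|Q\|=O(\epsilon^{1.7})$. Gaussian smoothing is inverted on polynomials by
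$$p''(z)=\mathbb E\,Q(z+iG/\sqrt R).$$
By (C.2) and (C.3), $\|p''\|=O(\epsilon^{1.6})$. Since $p(0)=p'(0)=0$, we conclude that
$$\|p\|\le\tau^2\|p''\|=O(\epsilon^{1.5}).$$
But (C.1) gives $\|p\|\ge\epsilon-\epsilon^2$. This is a contradiction for large $m$. ∎
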